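# Time-Indexed Relaxations for Single-Machine Scheduling with Nondecreasing Costs: Optimal Cost at Constant Speed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van den Akker, Hurkens, and Savelsbergh [1995] strengthened the time-indexed formulation for single-machine scheduling with inequalities with right-hand sides 1 and 2, and measured their effect experimentally. We prove a worst-case guarantee for the inequalities with right-hand side 1. It holds for nonpreemptive scheduling with release dates, where each job has an arbitrary nonnegative, nondecreasing cost of completion. Every solution of the strengthened relaxation can be rounded, without increasing its cost, to a schedule for one machine that is 16.2 times as fast. Every speed above 4 suffices if the cost may increase by a constant factor. Without the inequalities, no constant speed gives a finite factor. With all inequalities that are valid for partial schedules and have integral coefficients and bounded right-hand side, no speed below 2 does. We also obtain a deterministic polynomial algorithm that, at speed 17, costs no more than an optimal unit-speed schedule. For total weighted tardiness, the previous polynomial algorithm with constant speed needed additional machines and lost a constant factor.

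*Key words:* scheduling, time-indexed formulation, cutting planes, rounding, speed augmentation.

## 1 Introduction

A time-indexed formulation has one variable for each job and each possible start time. Its constraints do not depend on the objective, so a single model covers flow time, tardiness, the number of late jobs, and many other criteria. Its polyhedral structure was investigated by Sousa and Wolsey [1992] and by Van den Akker, Van Hoesel, and Savelsbergh [1999], who described all facets with right-hand side 1 or 2 of the convex hull of partial schedules. Waterer, Johnson, Nobili, and Savelsbergh [2002] related these facets to node packing. Van den Akker, Hurkens, and Savelsbergh [1995] used them in a branch-and-cut algorithm. They obtained very small gaps for $1|r_j|\sum w_jC_j$, and regarded the range of objectives that the method can handle as its main advantage.

We ask what these cuts guarantee over that range. We consider the problem $1|r_j|\sum f_j(C_j)$, where each $f_j$ is nonnegative and nondecreasing. For weighted completion times, the gap is bounded by a constant even without cuts (Goemans, Queyranne, Schulz, Skutella, and Wang [2002]). Nothing similar can be expected in general. Unless P = NP, total flow time cannot be approximated within $n^{1/2-\varepsilon}$ (Kellerer, Tautenhahn, and Woeginger [1999]), and total tardiness cannot be approximated within any factor (Lenstra, Rinnooy Kan, and Brucker [1977]). Following Kalyanasundaram and Pruhs [2000] and Phillips, Stein, Torng, and Wein [2002], we therefore ask how much faster the machine must be before a schedule comes close to the lower bound.

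The closest earlier work is by Bansal, Chan, Khandekar, Pruhs, Schieber, and Stein [2007]. They strengthened a time-indexed relaxation to account for the delay that long jobs cause to short ones. At constant speed and in polynomial time, they obtained constant ratios for weighted flow time and unweighted tardiness, and the optimal value for unweighted throughput. For weighted tardiness they also needed additional machines. Im, Li, Moseley, and Torng [2015] treated several of these objectives on parallel machines, in some cases with speed close to 1, but in quasi-polynomial time. For arbitrary nondecreasing costs and equal release dates, Höhn, Mestre, and Wiese [2018] achieved optimal cost at speed $1+\varepsilon$. The results for arbitrary costs and release dates of Bansal and Pruhs [2014] and of Armbruster, Rohwedder, and Wiese [2025] concern preemptive schedules.

We show that, once the inequalities with right-hand side 1 are added, the lower bound can be met on a single machine of constant speed for every objective of this kind. To our knowledge, this gives the first polynomial algorithm with constant speed and constant ratio for $1|r_j|\sum f_j(C_j)$, and even for $1|r_j|\sum w_jT_j$. The ratio is 1.

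Section 2 introduces the relaxation and states the results. Section 3 develops two rounding algorithms. Section 4 makes the running time polynomial and gives lower bounds on the speed.

## 2 The time-indexed relaxation and its cuts

There are $n$ jobs. Job $j$ has an integral processing time $p_j\ge1$, an integral release date $r_j\ge0$, and a nonnegative, nondecreasing cost function $f_j$. In statements about running time, we assume that $f_j$ can be evaluated at rational points in polynomial time.

A *schedule of speed $s$* processes each job $j$ without interruption for $p_j/s$ time units, starting no earlier than $r_j$, one job at a time. Its cost is $\sum_j f_j(C_j)$, where $C_j$ is the completion time of job $j$. Release dates and cost functions do not change with the speed. Let $Z(s)$ be the minimum cost at speed $s$.

We write $a(I)$, $b(I)$, and $|I|$ for the left endpoint, right endpoint, and length of an interval $I$. Two intervals *overlap* if their intersection has positive length. A *period* is a unit interval with integral endpoints. Given a horizon $T$, a *slot* of job $j$ is an interval $I\subseteq[r_j,T]$ of length $p_j$ with integral endpoints.

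Let $\mathcal I_j$ be a set of slots of job $j$, with a variable $x_{jI}\ge0$ for each $I\in\mathcal I_j$. In the *full* formulation, $\mathcal I_j$ contains all slots and $T\ge\max_jr_j+\sum_jp_j$. The LP-relaxation minimizes

$$c(x)=\sum_{j}\sum_{I\in\mathcal I_j}f_j(b(I))\,x_{jI}$$

subject to

$$\sum_{I\in\mathcal I_j}x_{jI}=1\qquad(j=1,\dots,n),\tag{1}$$

$$\sum_j\ \sum_{I\in\mathcal I_j:\,I\supseteq[t-1,t]}x_{jI}\le1\qquad(t=1,\dots,T).\tag{2}$$

For each job $j$ and each $t=r_j+1,\dots,T$, we add the inequality

$$\sum_{I\in\mathcal I_j:\,a(I)<t}x_{jI}\;+\;\sum_{i\ne j}\ \sum_{I\in\mathcal I_i:\,I\supseteq[r_j,t]}x_{iI}\le1.\tag{3}$$

It is valid because the slots in the first sum belong to one job and overlap $[r_j,t]$, while those in the second sum contain this interval. These are the inequalities of Theorem 1 of Van den Akker, Hurkens, and Savelsbergh [1995], with $j$ as the special job, $l=r_j+1$, and $u=t$. Let $X$ be the set of nonnegative solutions of (1)–(3).

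For $x\in X$, the fraction of job $j$ completed by time $t$ is

$$F_j(t)=\sum_{I\in\mathcal I_j:\,b(I)\le t}x_{jI}.$$

We use the cuts only through the following consequence. For every real $t\ge r_j$,

$$\sum_i\ \sum_{I\in\mathcal I_i:\ a(I)<r_j,\ b(I)>t}x_{iI}\ \le\ 1-F_j(t).\tag{4}$$

For $t<T$, this follows from (3) for $j$ and $\lfloor t\rfloor+1$, since no slot of $j$ begins before $r_j$. For $t\ge T$, the sum is empty.

The first two theorems hold for arbitrary sets $\mathcal I_j$. Their algorithms are deterministic and run in time polynomial in the encoding length of their input.

**Theorem 1** *For every $x\in X$ there is a probability distribution over schedules of speed 16.2, not depending on the cost functions, such that*

$$\Pr[C_j\le t]\ge F_j(t)\qquad\text{for all jobs }j\text{ and all }t.$$

*Moreover, a schedule of speed 16.2 and cost at most $c(x)$ can be computed from $x$.*

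The optimal value of the full relaxation with the cuts (3) therefore always lies between $Z(16.2)$ and $Z(1)$. A slower machine suffices if the cost may increase.

**Theorem 2** *From any $x\in X$ and any rational $s>4$, one can compute a schedule of speed $s$ and cost at most*

$$\frac{2(s-2)}{s-4}\,c(x).$$

*If $c(x)=0$, one can compute a schedule of speed 4 and cost 0.*

The full formulation has pseudopolynomial size. A little extra speed removes this difficulty.

**Theorem 3** *For $1|r_j|\sum f_j(C_j)$ with nonnegative, nondecreasing costs, deterministic algorithms compute*

*(a) a schedule of speed 17 and cost at most $Z(1)$, in polynomial time;*

*(b) for rational $0<\varepsilon\le1$, a schedule of speed $4+\varepsilon$ and cost at most $(10/\varepsilon)Z(1)$, in time polynomial in the input size and $1/\varepsilon$.*

A *partial schedule* assigns nonoverlapping slots to a subset of the jobs. We say that an inequality has *order at most $k$* if it holds for all partial schedules, has integral coefficients, and has right-hand side at most $k$.

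**Theorem 4** *Consider the full formulation for total tardiness.*

*(a) For every $s\ge1$ there is an instance with $Z(s)>0$ for which the relaxation (1), (2) has value 0.*

*(b) For every integer $k\ge1$ and every $1\le s<2$, there is an instance with $Z(s)>0$ for which the relaxation has value 0 even after all inequalities of order at most $k$ are added.*

## 3 Rounding

The following situation shows why the cuts help. A long job has value $0.1$ on the slot $[0,100]$, and a unit job is released at time 50. Constraints (2) allow the unit job to be completed by time 52. If we select the slot of the long job, however, the unit job may have to wait much longer. Inequality (3) forces a fraction $0.1$ of the unit job to start at time 100 or later. The relaxation has thus already paid for the delay, provided that we select the long slot with probability at most $0.1$.

Both rounding algorithms assign to each job $j$ an interval $R_j=[a_j,b_j]\subseteq[r_j,\infty)$, called its *range*. Ranges may overlap. They have *density at most $s$* if

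$$\sum_{j:\,R_j\subseteq U}p_j\le s|U|\qquad\text{for every interval }U.\tag{5}$$

We first convert such ranges into a schedule, and then give two ways of selecting them.

### 3.1 From ranges to a nonpreemptive schedule

Given the ranges, define

$$d_j=\max\{b_i:\ i=j\ \text{ or }\ a_i<r_j\}.$$

The next proof starts from the classical feasibility criterion for preemptive schedules (Horn [1974]). It uses the nested structure of preemptive priority schedules, which Kellerer, Tautenhahn, and Woeginger [1999] also exploited to remove preemptions.

**Lemma 1** *If the ranges have density at most $s$, then a schedule of speed $s$ with $C_j\le d_j$ for all $j$ can be computed in polynomial time.*

*Proof.* Number the jobs so that $b_1\le\dots\le b_n$. Construct a preemptive schedule of speed $s$ in which job $j$ becomes available at time $a_j$, and the available unfinished job of smallest index is always processed. Let $\sigma_j$ and $\tau_j$ be the start and completion times of $j$ in this schedule. We call $[\sigma_j,\tau_j]$ its *span*.

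We have $\tau_j\le b_j$. Indeed, let $u$ be the earliest time such that the machine is busy with jobs $i\le j$ throughout $[u,\tau_j]$. By the choice of $u$, each job processed there has $a_i\ge u$, and hence $R_i\subseteq[u,b_j]$. By (5), $s(\tau_j-u)\le s(b_j-u)$.

The machine is never idle during the span of $j$. Any other job processed during this span has a smaller index. It therefore became available after $\sigma_j$, and it finishes before $j$ resumes. Consequently, overlapping spans are nested, and each maximal span is filled exactly by the jobs whose spans it contains.

We rearrange each maximal span $[\sigma_i,\tau_i]$ separately. Call one of its jobs $j$ *old* if $r_j\le\sigma_i$, and *new* otherwise. Starting at $\sigma_i$, process the old jobs in order of increasing $\tau_j$, and then the new jobs in order of increasing $\sigma_j$, without interruption or idle time. The last job finishes at $\tau_i$.

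Consider an old job $j$. It starts no earlier than $\sigma_i\ge r_j$. In the preemptive schedule, $j$ and all its predecessors in the new order were processed within $[\sigma_i,\tau_j]$. Hence $C_j\le\tau_j\le b_j$.

Consider a new job $j$. In the preemptive schedule, $j$ and all its successors in the new order were processed within $[\sigma_j,\tau_i]$. Hence it now starts no earlier than $\sigma_j\ge r_j$. Moreover, $C_j\le\tau_i\le b_i$ and $a_i\le\sigma_i<r_j$, so $C_j\le d_j$. $\square$

In both algorithms, each range lies within a slot of its job that has a positive value in $x$. By (4), we then have $d_j\le t$ whenever $F_j(t)=1$. Hard deadlines, modeled by omitting slots, are therefore met as well.

Fix the smallest power of two $H\ge T$. The *cells* are $[0,H]$ and the intervals obtained from it by repeated halving, down to length $1/4$. They form a binary tree, and overlapping cells are nested.

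### 3.2 A rounding algorithm that does not increase the cost

In this subsection the ranges are cells. Rounding on aligned intervals was also used by Bansal et al. [2007]. Job $j$ can miss a time $t$ because its own range ends too late, or because another range covers $[r_j,t]$. We compensate for the second risk by giving the early cells of $j$ a higher probability. Dividing a fractional value by the probability that its position is free is a familiar device; see, for example, Alaei [2014].

Let $x\in X$. The *level* of job $j$ is the power of two $L_j\ge1/4$ with

$$3L_j\le p_j<6L_j.$$

Every slot $I$ of $j$ contains at least two cells of length $L_j$. Give the amount $x_{jI}/2$ to each of the first two. Let $z_{jD}$ be the total amount that job $j$ gives to cell $D$, and let $z_D=\sum_jz_{jD}$. For every cell $D$,

$$\sum_{D'\supseteq D}z_{D'}\le\tfrac12.\tag{6}$$

To see this, take a period that overlaps $D$. Every slot that contributes to the sum contains this period and contributes exactly half its value. Thus (6) follows from (2).

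Define

$$g_D=1-\sum_{D'\supsetneq D}z_{D'},$$

so that $\frac12+z_D\le g_D\le1$. For each job $j$, the numbers $z_{jD}/g_D$ sum to at least 1. Let $y_{jD}$ retain the earliest unit of this mass. That is, the values $y_{jD}$ on the cells of length $L_j$ are determined by

$$\sum_{D:\,b(D)\le t}y_{jD}=\min\Big\{1,\ \sum_{D:\,b(D)\le t}\frac{z_{jD}}{g_D}\Big\}\qquad\text{for all }t.\tag{7}$$

Put $y_D=\sum_jy_{jD}$. Then $y_D\le z_D/g_D<1$.

**Lemma 2** *For every cell $D$,*

$$\prod_{D'\supseteq D}(1-y_{D'})\ \ge\ 1-\sum_{D'\supseteq D}z_{D'}\qquad\text{and}\qquad\sum_{D'\supseteq D}y_{D'}\le\ln2.$$

*Proof.* We have $1-y_{D'}\ge(g_{D'}-z_{D'})/g_{D'}$. The numerator is the $g$-value of either child of $D'$, and the root has $g$-value 1. The product therefore telescopes, which gives the first inequality. By (6), the product is at least $1/2$. The second inequality follows from $1-y_{D'}\le e^{-y_{D'}}$. $\square$

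For each level $L$, let $Q_L$ be the polytope of nonnegative vectors $(Y_{jD})$, indexed by the pairs with $L_j=L$ and $y_{jD}>0$, that satisfy

$$\sum_DY_{jD}=1\quad\text{for each job }j\text{ of level }L,$$

$$\sum_j\sum_{D\subseteq N}Y_{jD}\le\Big\lceil\sum_{D\subseteq N,\ |D|=L}y_D\Big\rceil\quad\text{for each cell }N\text{ with }|N|\ge L.$$

These constraints describe a flow with integral capacities, in which each job sends one unit to its cells and from there up the tree. Hence $Q_L$ has integral vertices. It contains the level-$L$ part of $y$. A vertex selects one cell for each job of level $L$, and it selects no cell twice because $y_D<1$.

**Lemma 3** *Choose any vertex of $Q_L$ for each level $L$. The selected cells, taken as ranges, have density at most $12+6\ln2<16.2$.*

*Proof.* For a cell $N$, summing over the powers of two $L\le|N|$ gives

$$\sum_{j:\,R_j\subseteq N}p_j\ \le\ \sum_{L\le|N|}6L\Big(1+\sum_{D\subseteq N,\,|D|=L}y_D\Big)\ \le\ 12|N|+6\sum_{D\subseteq N}|D|\,y_D.$$

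The last sum is the integral over $t\in N$ of $\sum_{D\subseteq N,\,D\ni t}y_D$. By Lemma 2, it is at most $|N|\ln2$. This proves (5) for cells. For an arbitrary interval $U$, add the bounds for the maximal cells contained in $U$, which do not overlap. $\square$

Write the level-$L$ part of $y$ as a convex combination of vertices of $Q_L$. Draw a vertex according to this combination, independently for each level.

**Lemma 4** *The resulting ranges satisfy $\Pr[d_j\le t]\ge F_j(t)$ for all $j$ and $t$.*

*Proof.* If $t<r_j+L_j$, both sides are zero. Otherwise, let $\mathcal C$ be the set of cells $D$ with $a(D)<r_j$ and $b(D)>t$. We have $d_j\le t$ exactly when the range of $j$ ends by time $t$ and no cell of $\mathcal C$ is selected. The cells of $\mathcal C$ are nested, so their lengths are distinct, and all are longer than $L_j$. By independence,

$$\Pr[d_j\le t]=\Big(\sum_{D:\,b(D)\le t}y_{jD}\Big)\prod_{D\in\mathcal C}(1-y_D).\tag{8}$$

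Let $\gamma=1-\sum_{D\in\mathcal C}z_D$. Either $\mathcal C$ is empty, or it consists of all cells that contain its smallest member. Hence $\gamma\ge1/2$, and by Lemma 2 the product in (8) is at least $\gamma$.

A cell $D$ with $z_{jD}>0$ and $b(D)\le t$ lies in $[r_j,t]$. It is properly contained in every member of $\mathcal C$, so $g_D\le\gamma$. The values $z_{jD}$ of these cells sum to at least $F_j(t)$. By (7), the first factor in (8) is therefore at least $\min\{1,F_j(t)/\gamma\}$. It follows that

$$\Pr[d_j\le t]\ge\min\{\gamma,F_j(t)\}.$$

Finally, every slot that contributes to a cell of $\mathcal C$ appears on the left-hand side of (4). Thus $1-\gamma\le1-F_j(t)$, and the minimum equals $F_j(t)$. $\square$

*Proof of Theorem 1.* Lemmas 1, 3, and 4 give the required distribution. Lemma 4 and the monotonicity of the cost functions also give

$$\mathbb E\Big[\sum_jf_j(d_j)\Big]\le c(x).$$

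It remains to remove the randomness. For $Y\in\prod_LQ_L$, let $\Phi(Y)$ be this expectation when vertices with mean $Y$ are drawn independently for each level. Let $t_1<\dots<t_q$ be the right endpoints of the cells with $y_D>0$. Then

$$\Phi(Y)=\sum_j\Big(f_j(t_q)-\sum_{h<q}\big(f_j(t_{h+1})-f_j(t_h)\big)\Pr[d_j\le t_h]\Big).$$

Each probability is either identically zero or given by (8) with $Y$ in place of $y$. No level occurs in two factors of (8). Hence $\Phi$ is an explicitly computable affine function of any one level when the other levels are fixed.

We may thus replace the levels, one after another, by minimizing vertices without increasing $\Phi$. At the end $Y$ is integral, and its ranges satisfy $\sum_jf_j(d_j)\le c(x)$. Only the cells with $z_D>0$ and their ancestors are needed, and there are $O(\log T)$ levels, so the running time is polynomial. $\square$

The algorithm is summarized below.

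**RoundCost($x$)**

```
begin
  compute z, g, and y;  Y := y;
  for each level L do
    replace the level-L part of Y by a vertex of Q_L that minimizes Φ;
  take the selected cells as ranges and apply Lemma 1;
end.
```

### 3.3 A rounding algorithm for speeds above 4

In this subsection the ranges are entire slots. We need the following special case of the unsplittable flow theorem of Dinitz, Garg, and Goemans [1999]. We include a proof along their lines.

**Lemma 5** *Let $E$ be a finite set of options, each belonging to one job. Suppose that the options of job $j$ have nonnegative rational weights $w_e$ that sum to $p_j$. Let $\mathcal L$ be a family of subsets of $E$ with $E\in\mathcal L$, any two of which are nested or disjoint. In polynomial time, one can choose one option per job with the following property. For every $S\in\mathcal L$, the jobs whose chosen option lies in $S$ have, apart from at most one of them, total processing time at most $\sum_{e\in S}w_e$.*

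*Proof.* We modify the weights while preserving the total of each job. An option of job $j$ is *open* if its weight lies strictly between 0 and $p_j$. A job with an open option has at least two.

For an open option $e$, consider the smallest set of $\mathcal L$ that contains $e$ and another open option, and let $e^-$ be such another option. Every set of $\mathcal L$ that contains $e$ and has at least two open options then contains $e^-$.

Start with an open option $e_1$. Given $e_h$, stop if $e_h^-$ belongs to the job of one of $e_1,\dots,e_h$. Otherwise, let $e_{h+1}\ne e_h^-$ be an open option of the same job as $e_h^-$. After discarding an initial part of the sequence, we have options $e_1,\dots,e_q$ of distinct jobs such that $e_q^-$ belongs to the job of $e_1$. Let

$$\Delta=\sum_{h=1}^q\big(\chi^{e_h}-\chi^{e_h^-}\big),$$

where $\chi^e$ is the unit vector of $e$. The vector $\Delta$ is nonzero: it has entry 1 at $e_1$ if $q=1$, and at $e_2$ otherwise. Its entries lie in $\{0,\pm1\}$ and sum to zero over each job. Their sum is nonpositive over each set of $\mathcal L$ with at least two open options.

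Add the largest multiple of $\Delta$ that keeps the weights nonnegative. At least one option ceases to be open, and only open options change. After at most $|E|$ such steps, each job $j$ has one option of weight $p_j$, which we choose.

The weight of a set $S\in\mathcal L$ does not increase as long as $S$ has at least two open options. At the first moment when it has at most one, the options of full weight in $S$ therefore have total weight at most the initial weight of $S$. At most one further option of $S$ is eventually chosen. $\square$

**Lemma 6** *Suppose that $x'\ge0$ satisfies (1), and satisfies (2) with right-hand side $\lambda$. In polynomial time, one can choose for each job $j$ a slot $R_j$ with $x'_{jR_j}>0$ such that these slots have density at most $2\lambda+2$.*

*Proof.* Each slot $I$ is the union of the maximal cells contained in it. There are $O(\log T)$ of them, each of length at least 1. For every $x'_{jI}>0$ and every maximal cell $D$ of $I$, create an option $(j,I,D)$ of weight $x'_{jI}|D|$. The weights of job $j$ sum to $p_j$.

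For each cell $N$ of length at least 1, let $E_N$ be the set of options with $D\subseteq N$. Its weight is at most

$$\sum_{j,I}x'_{jI}\,|I\cap N|\le\lambda|N|.$$

Apply Lemma 5 to the nonempty sets $E_N$, and let $R_j$ be the slot in the chosen option of job $j$.

It suffices to verify (5) for intervals $U=[u,v]\subseteq[0,H]$ with integral endpoints $u<v$. A job with $R_j\subseteq U$ has $p_j\le|U|$. Hence, for any cell $N$ of length at least 1, those among these jobs whose chosen option lies in $E_N$ have total processing time at most $\lambda|N|+|U|$.

If $U$ is a cell, we are done. Otherwise, the midpoint $\mu$ of the smallest cell containing $U$ is an integer with $u<\mu<v$. Let $N_1$ and $N_2$ be the smallest cells containing $[u,\mu]$ and $[\mu,v]$, respectively. Both have $\mu$ as an endpoint, so minimality gives

$$|N_1|<2(\mu-u),\qquad|N_2|<2(v-\mu).$$

Every cell contained in $U$ lies in $N_1$ or in $N_2$. The left-hand side of (5) is therefore at most

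$$\lambda(|N_1|+|N_2|)+2|U|\le(2\lambda+2)|U|.\qquad\square$$

Lemma 6 does not control the cost. We therefore first remove expensive slots by filtering (Lin and Vitter [1992]), where the price of a slot includes the delay it may cause to other jobs.

*Proof of Theorem 2.* Define the price of a slot $I$ of job $i$ by

$$\pi_i(I)=f_i(b(I))+\sum_{j:\ a(I)<r_j<b(I)}f_j(b(I)).$$

If $d_j\ne b_j$, then $d_j=b_i$ for some job $i$ with $a_i<r_j<b_i$. Since costs are nonnegative, every choice of slots as ranges satisfies

$$\sum_jf_j(d_j)\le\sum_i\pi_i(R_i).\tag{9}$$

Fix a job $j$. On the integers $b>r_j$, the function $f_j(b)$ is a nonnegative combination of the indicator functions of $b>t$, for $t=r_j,r_j+1,\dots$. The same combination of the inequalities (4) gives

$$\sum_i\ \sum_{I\in\mathcal I_i:\ a(I)<r_j<b(I)}f_j(b(I))\,x_{iI}\ \le\ \sum_{I\in\mathcal I_j}f_j(b(I))\,x_{jI}.$$

Let $\bar\pi_i=\sum_I\pi_i(I)x_{iI}$. Summing over $j$ yields $\sum_i\bar\pi_i\le2c(x)$.

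Put $\theta=2/(s-2)<1$. For each job $i$, discard the slots with price above $\bar\pi_i/(1-\theta)$. By Markov's inequality, the remaining slots have total value at least $\theta$. Rescale them to total 1. This gives a vector $x'\le x/\theta$, to which Lemma 6 applies with $\lambda=1/\theta$.

The resulting ranges have density at most $2/\theta+2=s$. By Lemma 1 and (9), we obtain a schedule of speed $s$ with cost at most

$$\frac{2c(x)}{1-\theta}=\frac{2(s-2)}{s-4}\,c(x).$$

If $c(x)=0$, every slot with a positive value has price zero. We then apply Lemma 6 to $x$ itself, with $\lambda=1$. $\square$

## 4 Performance for $1|r_j|\sum f_j(C_j)$

### 4.1 A formulation of polynomial size

It is standard to shorten the jobs slightly in order to restrict their start times. The following version makes no assumption about the cost functions and delays no job.

**Lemma 7** *Let $m\ge3$ be an integer, and scale time so that all $p_j$ are multiples of $m$. Put $p'_j=(1-2/m)p_j$. In time polynomial in $m$ and the input size, one can construct sets $\mathcal I_j$ of slots of length $p'_j$ with the following property. For every unit-speed schedule of the original jobs, with completion times $C_j$, there are nonoverlapping slots $I_j\in\mathcal I_j$ with $b(I_j)\le C_j$.*

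*Proof.* Let $W=4mn^2$. The slots of the first kind for job $j$ start at the times

$$r_j+hp_j/m\qquad(h=0,\dots,Wm).$$

Let $A$ consist of all release dates and all right endpoints of slots of the first kind. The slots of the second kind for job $j$ start at the times

$$a+hp_j\qquad(a\in A,\ a\ge r_j,\ h=0,\dots,2n-1).$$

Each job has $O(m^2n^4)$ slots. We take $T$ to be the largest right endpoint.

Fix a schedule. Call job $j$ *prompt* if $C_j-r_j\le Wp_j$, and *patient* otherwise. Give each prompt job the earliest slot of the first kind that starts no earlier than its original start time. This slot lies in $[C_j-p_j,\,C_j-p_j/m]$, so the slots of the prompt jobs do not overlap.

Consider a patient job $j$. The original completion times divide $[r_j,C_j]$ into at most $n$ pieces. One piece has length $\ell>4mnp_j$. It ends at the completion time of some job $i$, and no other job was processed in it. If $i$ is patient or $p_i\le\ell/2$, the first half of the piece overlaps no slot assigned to a prompt job. Otherwise $p_i/m>\ell/(2m)$, and the same is true of its last $\ell/(2m)$ time units.

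In either case, $[r_j,C_j]$ contains an interval of length at least $2np_j$ that is free of prompt jobs. Extend it to the left until it reaches $r_j$ or the end of a slot assigned to a prompt job. Its left endpoint $a$ then belongs to $A$.

Insert the patient jobs in order of nondecreasing processing time. When $j$ is inserted, each patient job placed earlier overlaps at most two of the $2n$ intervals

$$[a+hp_j,\ a+(h+1)p_j]\qquad(h=0,\dots,2n-1).$$

One of them is therefore still free. It contains a slot of the second kind for $j$ that ends by $C_j$. $\square$

*Proof of Theorem 3.* Apply Lemma 7, rescaling the arguments of the cost functions along with time. Consider (1)–(3) for the processing times $p'_j$ and the constructed slots. The left-hand sides of (2) and (3) change only when $t$ passes an endpoint of a slot. The linear program thus has polynomial size, and by Lemma 7 its value is at most $Z(1)$.

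A schedule of speed $s$ for the shortened jobs is a schedule of speed $sm/(m-2)$ for the original jobs. Increasing the speed further, with the same start times, does not increase the cost.

For (a), use Theorem 1 with $m=50$. The speed is $16.2\cdot50/48<17$.

For (b), use Theorem 2 with $s=4+\varepsilon/2$ and $m=\lceil20/\varepsilon\rceil$. Since $m\ge16/\varepsilon+4$, the speed is at most $4+\varepsilon$. The ratio is $2+8/\varepsilon\le10/\varepsilon$. $\square$

### 4.2 The speed required by the lower bounds

*Proof of Theorem 4(a).* Take an integer $P\ge4s$. A long job has processing time $P$, release date 0, and due date $2P$. For $i=1,\dots,P$, a unit job has release date $2i-2$ and due date $2i$.

Give value $1/2$ to the slots $[0,P]$ and $[P,2P]$ of the long job, and to both on-time slots of each unit job. This satisfies (1) and (2) at cost 0.

If the long job is on time at speed $s$, it occupies an interval of length at least 4 in $[0,2P]$. This interval contains some $[2i-2,2i]$, and the corresponding unit job is tardy. $\square$

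For part (b), we show that a single inequality of bounded order cannot distinguish a suitable fractional solution from a mixture of partial schedules.

*Proof of Theorem 4(b).* Choose an integer $P\ge k$ with $2P>s(P+k+2)$, and put $M=P+1$. Starting at time 0, lay out $M$ *bins* of length $P+k$, with one period between consecutive bins. The first $P$ periods of a bin form its *head*, and the other $k$ form its *tail*. There are three kinds of jobs.

- Each period between two bins has a unit *separator*, released at its beginning and due at its end.
- Each bin has $P$ unit *small jobs*, released at its beginning and due at its end.
- One *long job* of length $P$ is released at time 0 and is due at the end of the last bin.

Suppose that all jobs are on time at speed $s$. The long job cannot cover the period of a separator, so it lies within some bin extended by one period on each side. Together with the small jobs of that bin, this requires $2P\le s(P+k+2)$, a contradiction. Hence $Z(s)>0$.

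Define $x$ as follows. Each separator has value 1 in its period. The long job has value $1/M$ on each head. Each small job has value $1/M$ in every head period of its bin, and value $1/(Mk)$ in every tail period. Then (1) holds and $c(x)=0$. Since the constraints (2) have order at most 1, it remains to show that $x$ satisfies every inequality $\alpha x\le\beta$ of order at most $k$.

Partial schedules are closed under deletion of jobs. Replacing negative coefficients by zero therefore preserves validity, and we may assume that $\alpha\ge0$.

Form a bipartite graph that joins a small job to a period of its bin when the corresponding coefficient is positive. A matching is a partial schedule, so it has at most $k$ edges. By König's theorem, a set $J_0$ of jobs and a set $T_0$ of periods, with $|J_0|+|T_0|\le k$, cover all edges.

We construct a random partial schedule. Put all separators in their periods. Choose a bin uniformly at random, put the long job in its head, and assign its jobs from $J_0$ to its tail periods by a uniformly random injection. In every other bin, proceed in two steps.

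1. Take a uniformly random bijection from the small jobs to the head periods. Keep the pairs whose job is in $J_0$ or whose period is in $T_0$.
2. Fill the tail periods in $T_0$, one by one, with uniformly chosen unused small jobs of the bin that are not in $J_0$. There are enough such jobs because $|J_0|+|T_0|\le P$.

Let $\xi$ be the incidence vector of the result. We claim that $\mathbb E\xi\ge x$ in every coordinate where $\alpha$ is positive. This is clear for the separators, for the long job, and wherever $x$ is zero. Every remaining coordinate is an edge of the graph, and there are three cases.

- If its period is in a head, it is used with probability $(1-1/M)/P=1/M$.
- If its period is in a tail and its job is in $J_0$, it is used with probability $1/(Mk)$.
- If its period is in a tail and its job is not in $J_0$, then the period is in $T_0$. By symmetry among the jobs of the bin outside $J_0$, the edge is used with probability at least $(1-1/M)/P\ge1/(Mk)$.

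Consequently, $\alpha x\le\mathbb E[\alpha\xi]\le\beta$. $\square$

### 4.3 Conclusions

Define the *speed threshold* of a relaxation as the infimum of the speeds $s$ for which $Z(s)$ is at most a constant times the value of the relaxation, over all instances with nonnegative, nondecreasing costs. The basic time-indexed relaxation has an infinite threshold. After adding at most $nT$ inequalities with right-hand side 1, the threshold lies between 2 and 4. It remains in this range when the facets with right-hand side 2 are added, or those with any fixed bound on the right-hand side.

We have not determined the exact threshold. We also do not know the smallest speed at which the lower bound itself can always be met; Theorems 1 and 4 place it between 2 and 16.2. Finally, Lemma 1 may complete a job earlier than its slot prescribes, so our results do not extend to objectives that penalize earliness.
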